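# Capture by vanishing synapses in a Hawkes network that learns from transmitted spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hawkes network HAN Solo when a synapse is credited only for the spikes it transmits, and we ask how many synapses a neuron can train in this way. For $M$ objects shown during $N$ time steps each, the threshold is of order $\ln(N\sqrt M)$. Below it, the neuron finds its best inputs. At the threshold and in a range above it, we compute the limit law of the quality of the input on which the neuron settles. In the upper range this law is universal: with probability $1/2$, the neuron ends up listening only to one of its worst inputs.

## 1 INTRODUCTION

Synaptic plasticity depends on the activity on both sides of a synapse. A presynaptic spike matters most when a postsynaptic spike follows it (Caporale and Dan, 2008), and a reward signal can set the sign of the change (Frémaux and Gerstner, 2016). This creates a loop, since a weak synapse seldom triggers a spike and is therefore seldom evaluated.

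Jaffard et al. (2024a) introduced HAN, a Hawkes network in which each output neuron treats its inputs as experts, and proved that it learns. Their gains use every presynaptic spike, so the loop is absent. In the linear version, HAN Solo, each output spike can be attributed to one input by Kalikow decomposition (Ost and Reynaud-Bouret, 2020). Their Appendix G uses this to define a second gain, which counts the spikes transmitted by a synapse and divides by its weight. We call it the *transmission gain*. They set it aside because their error terms are not controlled when weights approach zero.

The two gains have the same conditional mean, so one could expect the same outcome when the learning rate tends to zero. We show that this depends on the number of synapses. A synapse that is about to disappear may transmit one last spike, and the division by its weight then gives it control of the neuron. These accidents are rare for each synapse, but the worst inputs disappear first and so get the first chances.

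**Contributions.** We study exponential weights with the transmission gain and a vanishing learning rate $\eta$. Let $\Lambda=\ln(N/\eta)$.

- With $o(\Lambda)$ inputs, the neuron **learns**, even if $N=1$ (Theorem 3.2).
- With order $\Lambda$ informative inputs of diverse qualities, it fails with probability bounded away from zero. We give the **exact limit law** of the outcome (Theorem 3.5).
- Between $\Lambda$ and $\Lambda^2/\ln\Lambda$ inputs, the law is **universal**, with an atom of mass $1/2$ on the worst quality (Corollary 3.6). Training can then turn a correct network into an incorrect one (Section 4).

**Related Work.** The guarantees for HAN and for its multilayer extension CHANI (Jaffard et al., 2024b) concern gains computed from the whole presynaptic activity. Dexheimer et al. (2025) prove that a spike-timing rule selects the most active input with high probability. Their rule has no labels and does not divide by the weights.

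For $N=1$, the rule studied here is Exp3 (Auer et al., 2002) without uniform exploration, also known as on-policy stochastic natural policy gradient. It is classical that exploration can be dropped with nonnegative losses, and that importance weighting creates heavy tails (Bubeck and Cesa-Bianchi, 2012; Lattimore and Szepesvári, 2020, Chapter 11). The fallibility of a related algorithm was studied by Lamberton et al. (2004).

The closest results are those of Chung et al. (2021, Proposition 1) and Mei et al. (2021, Theorem 3). For a fixed step size and deterministic rewards, they prove that natural policy gradient converges to a suboptimal arm with positive probability. Mei et al. (2022) show how a value baseline can prevent this. These failure results rest on the event that the best arm is never drawn, whose probability vanishes in our regime. Here the failure has a probability of order one although the step size tends to zero, and it occurs after the best inputs have taken almost all the weight. To our knowledge, the threshold and the limit law are also new for bandits (Corollary 3.7).

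## 2 FRAMEWORK

### 2.1 Notations and set-up

The main notations are gathered in Appendix A. The set $\mathcal O$ of natures of objects and the set $J$ of classes are finite and fixed. Class $j$ contains $n^j$ natures. Round $m$ presents an object of nature $o(m)$ during $N$ time steps. The sequence $(o(m))_{m\ge1}$ is deterministic and made of *epochs*, that is, blocks of $|\mathcal O|$ rounds in which each nature appears once.

We follow one output neuron $j$ and drop the index $j$. Its set of inputs is $I$. Input $i$ spikes with probability $p^i_o$ at each time step when nature $o$ is shown. The activity vectors of the input layer at different time steps are independent.

### 2.2 The output neuron

We use HAN Solo with a memory of one time step. At each time step of round $m$, the neuron *draws* an input from the probability vector $w_m$ and copies its state at the previous step. Let $N^i_m$ be the number of spikes copied from $i$ during the round. The weights follow the EWA rule
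$$w^i_{m+1}=\frac{\exp(\eta G^i_m)}{\sum_{k\in I}\exp(\eta G^k_m)},\qquad G^i_m=\sum_{n=1}^m g^i_n .$$

### 2.3 Gain formula

The transmission gain is
$$g^i_m=c_{o(m)}\frac{N^i_m}{Nw^i_m},\qquad 
c_o=\begin{cases}|\mathcal O|/n^j&\text{if }o\in j,\\ -|\mathcal O|/\big(n^{j'}(|J|-1)\big)&\text{if }o\in j'\ne j.\end{cases}$$
The main gain of Jaffard et al. (2024a) has the empirical firing rate of $i$ in place of $N^i_m/(Nw^i_m)$.

Our proofs use only the following description. Given the past, round $m$ consists of $N$ independent pairs $(\hat\imath_t,r_t)$. The input $\hat\imath_t$ has law $w_m$, the *reward* $r_t$ has law $\nu^{\hat\imath_t}_{o(m)}$, and
$$g^i_m=\frac1{Nw^i_m}\sum_{t:\,\hat\imath_t=i}r_t. \tag{1}$$
The laws $\nu^i_o$ are supported in a fixed interval $[-B,B]$. For HAN Solo, $\nu^i_o$ is the law of $c_o$ times a Bernoulli variable of parameter $p^i_o$.

### 2.4 Deficit and load

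Define
$$d^i=\frac1{|\mathcal O|}\sum_o\int r\,d\nu^i_o,\qquad a^i=\frac1{|\mathcal O|}\sum_o\int r_+\,d\nu^i_o .$$
For HAN Solo, $d^i$ is the feature discrepancy of Jaffard et al. (2024a), and $a^i$ is the mean firing rate of $i$ on class $j$. Let $d^*=\max_i d^i$, and call $\Delta^i=d^*-d^i$ the *gap* of input $i$.

**Definition 2.1 (Deficit and load).** The *deficit* of the neuron after $m$ rounds is
$$Z_m=\sum_{i\in I}w^i_{m+1}\Delta^i .$$
With $\Lambda=\ln(N/\eta)$, its *load* $\lambda_M$ is the total mass of the measure
$$\Pi_M=\frac1{d^*\Lambda}\sum_{i\in I}a^i\,\delta_{\Delta^i}.$$

The deficit is the discrepancy lost with respect to the best weights. The load compares the total input activity with $\Lambda$.

## 3 THEORETICAL RESULTS

We let $M\to\infty$. The quantities $N\ge 1$, $\eta$, $I$ and $\nu^i_o$ may depend on $M$.

**Assumption 3.1.** We have $\liminf d^*>0$, $\eta M\ge\Lambda^7$, and $\eta\Lambda^p\to0$ for every $p\ge0$.

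The conditions on $\eta$ hold for the rate $\eta=|\mathcal O|^{-1}\sqrt{2\ln|I|/M}$ of Jaffard et al. (2024a) when $N$ and $|I|\ge 2$ are at most polynomial in $M$. In that case $\Lambda\sim\ln(N\sqrt M)$. We set $H=\lceil\Lambda^6/\eta\rceil$, so that $H=o(M)$. The rule may be run beyond round $M$ with the same $\eta$.

### 3.1 Learning with few synapses

**Theorem 3.2 (Few synapses).** *Suppose Assumption 3.1 holds and $|I|=o(\Lambda)$. Then $\sup_{m\ge H}Z_m\to0$ in probability.*

*Suppose moreover that $I$ and the $\nu^i_o$ are fixed and that $\eta^2M/N\to0$. Then $w_{M+1}$ converges in probability to the uniform distribution on the inputs of gap zero.*

The inputs may have discrepancies of either sign. The limit is the one found for the main gain in Theorem 3.4 of Jaffard et al. (2024a). In particular, $N$ does not have to be large compared with the inverse of the smallest weight.

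### 3.2 Limit behavior with many synapses

**Assumption 3.3.** There are constants $0\le\gamma<\Gamma<\liminf d^*$ such that:

1. all inputs but $o(\Lambda)$ have their gap in $[\gamma,\Gamma]$;
2. the largest number of inputs whose gaps lie in one interval of length $(\ln\Lambda)/\Lambda$ is $o(\Lambda)$;
3. $\lambda_M\to\lambda\in(0,\infty]$, and $\Pi_M/\lambda_M$ converges weakly to a law $\pi$ with no atom and with support $[\gamma,\Gamma]$.

By item 1, almost every input has a positive discrepancy, and $\lambda_M$ is of order $|I|/\Lambda$. If $\gamma>0$, the best inputs are separated from the bulk by a fixed gap. Item 2 says that the qualities are diverse. For evenly spaced gaps, it means $|I|=o(\Lambda^2/\ln\Lambda)$.

**Definition 3.4 (Capture chain).** For $x\in[0,\Gamma]$, define $D(x)$ as follows.

- If $\lambda<\infty$, $D(x)$ is the largest point below $x$ of a Poisson process of intensity $\lambda\pi$, or $0$ if there is none.
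- If $\lambda=\infty$, $D(x)=x\mathbf 1_{x>\gamma}$.

Let $\ell_1,\ell_2,\dots$ be independent, with $\mathbb P(\ell_n>\ell)=1/\ell$ for $\ell\ge1$, and let $T=\min\{n:\ell_n>2\}$. Using fresh randomness each time, draw
$$D_1=D(x),\qquad D_{n+1}=D\big((2-\ell_n)D_n\big)\quad(n<T).$$
We set $Z(x)=D_T$ and $Z=Z(\Gamma)$.

**Theorem 3.5 (Limit law).** *Suppose Assumptions 3.1 and 3.3 hold. Then $Z_M$ converges in law to $Z$, and $\sup_{m\ge H}|Z_m-Z_M|\to0$ in probability.*

The second statement says that further training does not repair a failure.

Here is an informal reading of the chain. The best inputs take over first, and the weight of input $i$ decays like $e^{-\eta m\Delta^i}$. Once this weight is well below $e^{-\Lambda}$, the input is unlikely to be drawn again. With probability about $a^i/(d^*\Lambda\ell)$, however, it receives a last positive reward so late that $\eta G^i$ jumps by more than $\ell\Lambda$.

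A jump of size $\ell\Lambda$ with $\ell>1$ divides all the other weights by $e^{(\ell-1)\Lambda}$. If $\ell>2$, they all fall below $e^{-\Lambda}$, and $i$ keeps the neuron forever. If $\ell<2$, only the inputs with gap below $(2-\ell)\Delta^i$ survive. The best ones then regain the lead, and the process starts again.

**Corollary 3.6.** *If $\lambda<\infty$, then*
$$\tfrac12(1-e^{-\lambda})\le\mathbb P(Z>0)\le1-e^{-\lambda/2}.$$
*If $\lambda=\infty$, the law of $Z/\Gamma$ depends only on $\gamma/\Gamma$, and*
$$\mathbb P(Z=\Gamma)=\tfrac12,\qquad \mathbb P(Z=0)<\tfrac12 .$$
*If $\lambda=\infty$ and $\gamma=0$, then*
$$Z=\Gamma\prod_{n<T}(2-\ell_n),\qquad \mathbb E Z=\frac{\Gamma}{2\ln2}.$$

Hence the condition $|I|=o(\Lambda)$ of Theorem 3.2 is sharp. Even when $N\sqrt M$ is exponential in the number of synapses, the probability of failure does not vanish. When $\lambda=\infty$, the worst quality of the bulk is a more likely outcome than the best quality.

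**Corollary 3.7 (Bandits).** *Let $|\mathcal O|=N=1$ in (1). Let the rewards lie in $[0,1]$, with means evenly spaced over $[d^*-\Gamma,d^*]$ for fixed $0<\Gamma<d^*$. Suppose $\eta=M^{-\beta+o(1)}$ with $0<\beta<1$, and*
$$\ln M\ll|I|\ll(\ln M)^2/\ln\ln M .$$
*Then the pseudo-regret satisfies*
$$\mathbb E\sum_{m=0}^{M-1}Z_m\sim\frac{\Gamma M}{2\ln2}.$$

Since $1/(2\ln 2)\approx0.72$, this exceeds the pseudo-regret $\Gamma M/2$ of uniformly random play.

## 4 A CONCRETE EXAMPLE

Take two classes $A$ and $B$, with one nature each, $o_A$ and $o_B$. Neuron $A$ has $n+1$ inputs and neuron $B$ has one. Their spiking probabilities are as follows.

| | $o_A$ | $o_B$ |
|---|---|---|
| input $i$ of $A$, $0\le i\le n$ | $0.2+0.4\,i/n$ | $0.1$ |
| input of $B$ | $0.3$ | $0.5$ |

Weights are *feasible* if the correct output neuron has the larger spiking probability on each object. After training, neuron $A$ spikes on $o_A$ with probability $0.6-Z_M$, so the weights are feasible exactly when $Z_M<0.3$. The untrained network has $Z_0=0.2$ and is already feasible.

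Suppose Assumption 3.1 holds. If $n=o(\Lambda)$, then $Z_M\to0$ and training improves the network. If $\Lambda\ll n\ll\Lambda^2/\ln\Lambda$, Assumption 3.3 holds with $\gamma=0$, $\Gamma=0.4$, $d^*=0.5$ and $\lambda=\infty$. Therefore
$$\liminf\mathbb P(\text{the final weights are not feasible})\ge\mathbb P(\ell_1>2)+\mathbb P(\ell_1<\tfrac54,\ \ell_2>2)=\tfrac35 .$$

The oracle inequality of Jaffard et al. (2024a, Theorem 3.3) does not extend to this regime either. It bounds the network discrepancy, which is the average lead in firing rate of the correct neuron, from below by the best achievable worst-case lead, up to vanishing terms. The latter is $0.3$ here. By Theorem 3.5 and the martingale law of large numbers, the former converges in law to $0.35-Z/2$, which equals $0.15$ with probability $1/2$.

## 5 CONCLUSION

A neuron that applies EWA to its transmitted spikes learns when it has $o(\ln(N/\eta))$ synapses. With more, it can be captured by a vanishing synapse, and we have computed the law of this capture. The phenomenon requires weights that can vanish. If EWA is mixed with a proportion $1/\Lambda$ of the uniform distribution, as in Exp3, Chebyshev's inequality gives $\max_i|G^i_M/M-d^i|\to0$ in probability under our assumptions, and the deficit tends to zero.

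Two cases remain open. Beyond $\Lambda^2/\ln\Lambda$ inputs, we expect one jump to trigger the next immediately, which should change the law. When a positive fraction of the inputs have negative discrepancy, silenced synapses can return, and our description no longer applies.

# Appendix

## A TABLE OF NOTATIONS

| NOTATION | DESCRIPTION |
|---|---|
| $d^i$, $d^*$, $\Delta^i$ | discrepancy, best discrepancy, gap |
| $Z_m$, $\lambda_M$ | deficit, load |
| $\Lambda$, $H$ | $\ln(N/\eta)$ and $\lceil\Lambda^6/\eta\rceil$ |
| $\mathcal F_m$ | draws and rewards of the first $m$ rounds |
| $s_m$ | rescaled time $\eta m$ |
| $m_1$ | $\lfloor\Lambda/(4B\eta)\rfloor$ |
| $\theta^i_m$ | $\eta G^i_m$ |
| $\Phi_m$ | $\ln\sum_i e^{\theta^i_m}$ |
| $u^i_m$ | rescaled weight $Nw^i_{m+1}/\eta=\exp(\theta^i_m-\Phi_m+\Lambda)$ |
| $\phi(s)$ | $\ln\sum_ie^{d^is}$ |

## B PROOFS

Sections B.1 and B.2 use Assumption 3.1 and items 1 and 2 of Assumption 3.3. We take $M$ large. The constants $C,c>0$ and the error terms are uniform in the input and the round.

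### B.1 Preliminary estimates

Fix $b>0$ with $d^*\ge\Gamma+b$. Item 2 gives $|I|\le\Lambda^2$. It also lets us choose $W\le(\ln\Lambda)^2$, with $W/\ln\Lambda\to\infty$ so slowly that
$$\text{intervals of length }O(W/\Lambda)\text{ contain the gaps of }o(\Lambda)\text{ inputs.}\tag{2}$$
The function $\phi$ is convex, $\phi'\le d^*$, and $0\le\phi(s)-d^*s\le\ln|I|$. Hence $\phi'(s)=d^*+o(1)$ for $s\ge c\Lambda$.

Given $\mathcal F_m$, input $i$ is drawn $\eta u^i_m$ times on average in round $m+1$. A draw with reward $r$ adds $r/u^i_m$ to $\theta^i$. Let $\xi^i_{m+1}$ be the increment of $\theta^i$ minus its conditional mean. By (1) and the epoch structure,
$$\theta^i_m-\theta^i_n=d^i(s_m-s_n)+\sum_{l=n+1}^m\xi^i_l+O(\eta),\qquad \mathbb E[(\xi^i_{m+1})^2\mid\mathcal F_m]\le\frac{B^2\eta}{u^i_m}.\tag{3}$$

We say that input $i$:

- is *strong* at $m$ if $u^i_m\ge\Lambda^{11}$, and *weak* otherwise;
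- is *intact* at $m$ if it is strong at $0,\dots,m-1$;
- is *dead* at $m$ if $u^i_n\le\Lambda^{-3}$ for some $n\le m\wedge H$;
- *surges* in round $m\le H$ if it is weak at $m-1$ and $\theta^i_m>d^*s_m-W$.

Let $\chi$ be the first $m\ge m_1$ such that $\sum_{i:\Delta^i>\Gamma}w^i_{m+1}>1/\Lambda$. Let $\zeta$ be the first $m$ at which one of the following properties fails.

- **(E1)** If $m\le H$, at most one draw of round $m$ selects an input that is weak at $m-1$.
- **(E2)** If $n\le m\le H$ and $i$ is strong at $n,\dots,m-1$, then $|\theta^i_m-\theta^i_n-d^i(s_m-s_n)|\le3/\Lambda$.
- **(E3)** If $m_1\le n\le H$ and $n\le m\le\chi$, then $\Phi_m-\Phi_n\ge b(s_m-s_n)/4-1$.
- **(E4)** If $m\le\chi$, no input that is dead at $m-1$ is drawn in round $m$.

Both $\chi$ and $\zeta$ are stopping times.

**Proposition B.1.** *We have $\mathbb P(\zeta<\infty)\to0$. Moreover, if $i$ is weak at a stopping time $n\le H$, then*
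$$\mathbb P\big(i\text{ is drawn in a round }m\text{ with }n<m\le\chi\wedge\zeta\ \big|\ \mathcal F_n\big)\le Cu^i_n.\tag{4}$$

*Proof.* For $m\le m_1$ with $m<\zeta$, induction and (E2) give $\ln u^i_m\ge\Lambda-2Bs_m-\ln|I|-1\ge\Lambda/3$. So, before $\zeta$, an input can be weak only after $m_1$.

Suppose $i$ is weak at $n\le H$ and is not drawn in rounds $n+1,\dots,m$, where $m\le\chi$ and $m<\zeta$. Then (E3) gives
$$u^i_m\le u^i_n\,e^{1-b(s_m-s_n)/4}.\tag{5}$$
The sum of $\eta u^i_m$ over these $m$ is at most $Cu^i_n$, which proves (4). We now treat the four properties.

*(E1).* Let $K_m$ count the draws of weak inputs in round $m$. Then
$$\sum_{m\le H}\mathbb E[K_m(K_m-1)\mid\mathcal F_{m-1}]\le H(\eta|I|\Lambda^{11})^2\to0.\tag{6}$$

*(E2).* By (3), the martingale $\sum_l\xi^i_l\mathbf 1\{u^i_{l-1}\ge\Lambda^{11}\}$ has variance at most $C\Lambda^{-5}$ at round $H$. By Doob's inequality, it leaves $[-1/\Lambda,1/\Lambda]$ by that round with probability at most $C\Lambda^{-3}$. We sum over $i$ and use (3).

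*(E3).* Jensen's inequality gives
$$\Phi_m-\Phi_{m-1}\ge\sum_iw^i_m(\theta^i_m-\theta^i_{m-1})=\frac\eta N\sum_tr_t=:Y_m,\qquad|Y_m|\le B\eta.$$
The increment of each $\theta^i$ has conditional absolute mean at most $B\eta$. The weights therefore move during an epoch by $O(|I|\eta)=o(1)$ in conditional mean $\ell_1$ distance.

Consider an epoch that starts after round $m$, with $m_1\le m<\chi$. Given $\mathcal F_m$, the sum of the $Y_l$ over this epoch has mean
$$\eta|\mathcal O|\Big(\sum_iw^i_{m+1}d^i+o(1)\Big)\ge\eta|\mathcal O|b/2 .$$
Let $S$ be the running sum of $Y_l-\eta b/4$ over such epochs, starting from a given one. By Hoeffding's lemma, $\exp(-cS/\eta)$ is a supermartingale along epochs when $c$ is small. So $S$ ever falls below $-1/2$ with probability at most $e^{-c/(2\eta)}$. We sum over the $O(H)$ starting epochs. Incomplete epochs contribute $O(\eta)$.

*(E4).* Apply (4) when each input dies. Property (E4) fails at $\zeta$ with probability at most $C|I|\Lambda^{-3}\to0$. ∎

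We record a consequence of (E4) and (5), which bound the weight of a dead input by $e^{1-\Lambda}\Lambda^{-3}$ up to and including $\chi$.

**(P)** *Suppose that $\zeta=\infty$ and that all inputs with gap above $\Gamma$ are dead at some $n\le H\wedge\chi$. Then $\chi=\infty$, and the inputs dead at $n$ have total weight at most $e^{-\Lambda}$ forever after.*

### B.2 Between two surges

Consider, for each $M$ in an infinite set, a history of the first $\sigma\le H$ rounds with $\sigma<\zeta$, and a number $x_M\le\Gamma$. We call this sequence *regular with front $x$* if $x_M\to x\in(0,\Gamma]\setminus\{\gamma\}$ and:

- **(R1)** $\max_i\theta^i_\sigma\le(d^*-x_M)s_\sigma+\Lambda-2W$;
- **(R2)** the inputs with gap below $x_M$ are intact at $\sigma$, and no input with gap above $\Gamma$ has surged;
- **(R3)** all but $o(\Lambda)$ of the inputs with gap at least $x_M$ are dead at $\sigma$;
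- **(R4)** given the history, the probability of $\{\zeta<\infty\}$ tends to zero.

The empty history is regular with $x_M=\Gamma$. In Sections B.2 and B.4, probabilities are conditional on a regular history, and constants may depend on $x$. Applying (R1) to a best input gives $x_Ms_\sigma\le\Lambda-W$. Let $\tau$ be the round of the first surge after $\sigma$, with $\tau=\infty$ if there is none.

**Proposition B.2.** *For $\sigma\le m\le H$ with $m<\tau\wedge\zeta$:*

*(a) an input with $\Delta^i<x_M$ and $\Delta^is_m\le\Lambda-W/2$ is intact and strong at $m$;*

*(b) $m<\chi$;*

*(c) if $x_Ms_m\ge\Lambda-W$, then $\Phi_m=\phi(s_m)+o(1)$ and $\max_i\theta^i_m\le d^*s_m+o(1)$;*

*(d) an input that is weak at $m$ has $\theta^i_m\le d^*s_m-c\Lambda$.*

*Moreover, if $\tau<\zeta$, no input dead at $\tau-1$ surges in round $\tau$. For every input $i$ and stopping time $\rho\ge\sigma$,*
$$\mathbb P(\rho<\tau<\zeta\text{ and }i\text{ surges in round }\tau\mid\mathcal F_\rho)\le C/\Lambda.\tag{7}$$

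*Proof.* By (R2), each input is in at least one of three cases.

- It is intact at $m$. Then $\theta^i_m=d^is_m+o(1)$ by (E2).
- It has gap at least $x_M$ and is strong at $\sigma,\dots,m-1$. Then (R1) and (E2) give $\theta^i_m\le(d^*-x_M)s_m+\Lambda-2W+o(1)$.
- It is weak at some last $n\in[\sigma,m)$. It does not surge in round $n+1$, so (E2) gives $\theta^i_m\le d^*s_m-W+o(1)$.

Hence
$$\Phi_m\le d^*s_m+(\Lambda-2W-x_Ms_m)_++3\ln\Lambda.\tag{8}$$
An intact input with gap below $x_M$ therefore has $\ln u^i_m\ge\min(2W,\Lambda-\Delta^is_m)-4\ln\Lambda$. This proves (a) by induction on $m$. In particular, the best inputs are intact, so $\Phi_n\ge d^*s_n-o(1)$ for all $n\le m$.

An input with gap above $\Gamma$ has never surged. At each $n\in[m_1,m]$, it is either intact or satisfies the bound of the third case. Its weight is thus at most $2e^{-W}$, which gives (b).

Suppose $x_Ms_m\ge\Lambda-W$. Every input that is not intact then has $\theta^i_m\le d^*s_m-W+o(1)$ and $\Delta^is_m\ge\Lambda-W$. These inputs are negligible in both $\Phi_m$ and $\phi(s_m)$, which gives (c).

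If $i$ is weak at $m$, then $m>m_1$. By (8), $\theta^i_m\le d^*s_m-\min(\Lambda,x_Ms_m)+14\ln\Lambda$, which gives (d).

Finally, let $i$ surge in round $\tau<\zeta$. By (d) and (E1), it is drawn exactly once in this round, and $u^i_{\tau-1}\le C/\Lambda$. By (b), $\tau\le\chi$, so (E4) shows that $i$ was not dead. Applying (4) at the first $n\ge\rho$ with $u^i_n\le C/\Lambda$ gives (7). ∎

**Proposition B.3.** *Fix $y\in(0,\Gamma]$. Outside an event of vanishing probability, if $\tau=\infty$, the inputs with gap at least $y$ have total weight at most $e^{-\Lambda}$ after every round $m\ge H$.*

*Proof.* Suppose $\tau=\zeta=\infty$, $\Delta^i\ge y$, and $i$ is not dead at $H$. Then $\theta^i_H\ge\Phi_H-\Lambda-3\ln\Lambda\ge d^*s_H-2\Lambda$. Also $s_\sigma\le C\Lambda$ and $\theta^i_\sigma\le C\Lambda$. By (3),
$$\sum_{l=\sigma+1}^H\xi^i_l\,\mathbf 1\{u^i_{l-1}>\Lambda^{-3}\}\ge ys_H/2 .$$
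This sum is centered with variance at most $B^2\Lambda^3s_H$, so the event has probability $O(\Lambda^{-3})$. We sum over $i$ and conclude with (b) and (P). ∎

### B.3 Proof of Theorem 3.2

Take $\gamma=0$ and $0<\Gamma<\liminf d^*$. Items 1 and 2 of Assumption 3.3 hold because $|I|=o(\Lambda)$. Starting from the empty history, (7) gives $\mathbb P(\tau<\infty)\le C|I|/\Lambda+o(1)\to0$. Proposition B.3 then proves the first statement.

Now let the network be fixed. With probability tending to one, the inputs of gap zero have total weight at least $1/(2|I|)$ at all times. Up to $H$, this holds because they are intact and there is no surge, so that $\max_i\theta^i_m\le d^*s_m+o(1)$. After $H$, their total weight is $1-o(1)$ by Proposition B.3.

Let $\rho$ be the first $m$ at which one of them has $w^i_{m+1}<1/(4|I|^2)$. For each of them, the martingale in (3) stopped at $\rho\wedge M$ has variance $O(\eta^2M/N)\to0$. By Doob's inequality, their weights agree up to a factor $1+o(1)$ at $\rho\wedge M$, with probability tending to one. This forces $\rho>M$ and proves the second statement. ∎

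### B.4 Proof of Theorem 3.5

We now use all of Assumption 3.3. If $\tau<\infty$, let $k$ be the input that surges. It is unique when $\tau<\zeta$, by (E1) and (d). Set $D_M=\Delta^k$, and define $L_M>1$ by
$$\theta^k_\tau=d^*s_\tau+(L_M-1)\Lambda-W .$$
If $\tau=\infty$, set $D_M=0$ and let $L_M$ be an independent copy of $\ell_1$.

**Proposition B.4.** *For a regular sequence with front $x$, the pair $(D_M,L_M)$ converges in law to the independent pair $(D(x),\ell_1)$, and $\mathbb P(\tau=\infty)\to\mathbb P(D(x)=0)$. Outside an event of vanishing probability, if $\tau<\infty$, then:*

- *if $L_M>2$, we have $Z_m=D_M+o(1)$ uniformly in $m\ge H$;*
- *if $L_M\le2$, the history of the first $\tau$ rounds satisfies (R1)–(R4) with some $x'_M=(2-L_M)D_M+o(1)$, where $x'_M\le x_M$.*

*Proof.* Take $y_M\le x_M$, bounded away from zero, with $\Pi_M([y_M,x_M))\to p<\infty$. Let $\mathcal A=\{i:y_M\le\Delta^i<x_M\}$. Since $a^i\ge d^i\ge b$ on $\mathcal A$, we have $|\mathcal A|=O(\Lambda)$. Put
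$$h=(\ln\Lambda)^{-1/2},\qquad t^i=\lceil(\Lambda/\Delta^i+2W)/\eta\rceil,\qquad t^*=\lceil(\Lambda/y_M+2W)/\eta\rceil .$$
For $i\in\mathcal A$, let $n^i$ be the first $m$ with $u^i_m\le h$. The *descent* of $i$ is the set of $m\ge n^i$ such that $i$ is not drawn in rounds $n^i+1,\dots,m$. We call $i$ *late* if $t^i<\tau\wedge\zeta$ and no $m\le t^i$ in its descent has $u^i_m\le\Lambda^{-3}$.

By (a), conclusion (c) applies from one round before an input of $\mathcal A$ first becomes weak, until $\tau\wedge\zeta$.

**Step 1: few inputs are late.** Suppose $t^i<\tau\wedge\zeta$. While $i$ is intact, $\ln u^i_m\le\Lambda-\Delta^is_m+o(1)$. So $i$ first becomes weak at some $n$ with $s_n\le\Lambda/\Delta^i$.

Let $n'=n+\lceil W/\eta\rceil$, and suppose $u^i>h$ on $[n,n']$. By (c), $\theta^i$ increases on this interval by at least $d^*W-O(\ln\Lambda)$. By (3),
$$\sum_{l=n+1}^{n'}\xi^i_l\,\mathbf 1\{u^i_{l-1}>h\}\ge cW .$$
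The sum has variance at most $CW/h$, so this event has probability at most $C/(hW)\to0$.

Otherwise $n^i\le n'$. By (4), except with probability $Ch$, the descent then lasts until $t^i$. By (5), $u^i$ falls below $\Lambda^{-3}$ within a rescaled time $O(\ln\Lambda)=o(W)$, hence before $t^i$. The expected number of late inputs is therefore $o(\Lambda)$.

**Step 2: which input can surge.** We claim that, outside an event of vanishing probability,
$$\tau\le t^*\iff D_M\ge y_M\iff\tau<\infty\text{ and }k\in\mathcal A,\tag{9}$$
and that in this case $\tau\le t^k$ and $\tau-1$ lies in the descent of $k$. Since dead inputs do not surge, it suffices to exclude four kinds of surges, each by (7).

- *Inputs with gap at least $x_M$ that are not dead at $\sigma$.* There are $o(\Lambda)$ of them by (R3).
- *Inputs with gap below $y_M$ that can be weak before $t^*$.* There are $o(\Lambda)$ of them by (a) and (2).
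- *Late inputs after round $t^i$.* Take $\rho=t^i$ and use Step 1.
- *Inputs of $\mathcal A$ after the draw that ends their descent.* By (4), this draw occurs before $\tau\wedge\zeta\wedge H$ with probability at most $Ch$. The total contribution is $O(|\mathcal A|h/\Lambda)=o(1)$.

**Step 3: the hazard of one descent.** Fix $\ell\ge1$. For $m<\tau\wedge\zeta\wedge H$ in the descent of $i\in\mathcal A$, call a draw of $i$ in round $m+1$ *successful* if its reward $r$ satisfies
$$\theta^i_m+r/u^i_m>d^*s_{m+1}+(\ell-1)\Lambda-W.\tag{10}$$
The conditional mean number of such draws is
$$q^i_m=\eta u^i_m\,\nu^i_{o(m+1)}\{r:\text{(10) holds}\}.$$
Set $q^i_m=0$ for the other $m$. By (d), $q^i_m=0$ unless $u^i_m\le C/\Lambda$. Hence (5) gives $\sum_mq^i_m\le C/\Lambda$ in all cases.

Now suppose that $t^i<\tau\wedge\zeta$ and that $i$ is not late. We show that
$$\sum_{m<n}q^i_m=\frac{a^i}{d^*\ell\Lambda}+o(1/\Lambda)\qquad\text{for all }n>t^i.\tag{11}$$
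In round $n^i$, $\theta^i$ decreases by at most $B/h$, by (E1) and (E2), and $\Phi$ changes by $o(1)$, by (c). So the descent starts at a level at least $he^{-B/h-1}\ge\Lambda^{-1/2}$, far above $1/\Lambda$. It reaches $\Lambda^{-3}$ by round $t^i$, and the terms from then on sum to $O(\Lambda^{-3})$.

Until then, (c) gives $\theta^i_m=d^*s_m-\Lambda+O(\ln\Lambda)$. Condition (10) thus reads $u^i_m<(1+o(1))\,r/(\ell\Lambda)$. Moreover $u^i_m=(1+o(1))\,v(s_m)$, where
$$v(s)=\exp\big(\theta^i_{n^i}+\Lambda-\phi(s)\big),\qquad v'=-(d^*+o(1))\,v .$$
Each epoch contains one round of nature $o$ and decreases $v$ by $(d^*+o(1))\eta|\mathcal O|v$. Telescoping over this part of the descent gives, uniformly in $0\le z\le2B/\Lambda$,
$$\sum_{m:\,o(m+1)=o}\eta u^i_m\mathbf 1\{u^i_m<z\}=\frac z{d^*|\mathcal O|}+o(1/\Lambda).$$
We take $z=(1\pm o(1))\,r_+/(\ell\Lambda)$, integrate against $\nu^i_o$ and sum over $o$. This proves (11).

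**Step 4: the law of the surge.** We use the compensator method for Poisson limits (Brown, 1978). Let
$$R(m)=\frac1{d^*\Lambda}\sum_{i\in\mathcal A}a^i\,\mathbf 1\{\Delta^is_m\ge\Lambda\}.$$
This function increases from $R(\sigma)=0$ to $R(t^*)=R(\infty)=p+o(1)$. By (2), its increments are $o(1)$.

Let $\sigma\le n\le t^*$ and $\bar n=n\wedge\tau\wedge\zeta$. Inputs with $t^i<\bar n$ are late or satisfy (11). Inputs with $\Delta^is_{\bar n}\le\Lambda-W/2$ have not started their descent before $\bar n$. By (2), only $o(\Lambda)$ inputs remain. With Step 1, we obtain
$$\mathbb E\sum_{i\in\mathcal A}\sum_{m<n}q^i_m=\ell^{-1}\,\mathbb E R(\bar n)+o(1).$$

The left side is the expected number of successful draws up to round $n$. A successful draw in a round before $\zeta$ is a surge with $L_M>\ell$. So all successful draws occur in round $\tau\wedge\zeta$, and by (6) and (R4) the event $\{\zeta<\infty\}$ contributes $o(1)$ to their expected number. Together with Step 2, this gives, uniformly in $n$,
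$$\mathbb P(\tau\le n,\ L_M>\ell)=\ell^{-1}\,\mathbb E R(n\wedge\tau)+o(1).\tag{12}$$

Take $\ell=1$, and let $n$ be the first round with $R(n)\ge z$, where $0<z<p$. By (12), the distribution function $F$ of any limit law of $R(\tau)$ satisfies $F(z)=\int_0^z(1-F)$ at its continuity points in $(0,p)$. Hence $F(z)=1-e^{-z}$ on $(0,p)$, and $\mathbb E R(\tau)\to1-e^{-p}$. Taking $n=t^*$ in (12) and using (9), we get
$$\mathbb P(D_M\ge y_M,\ L_M>\ell)\to(1-e^{-p})/\ell.\tag{13}$$

There are three cases.

- *$\lambda<\infty$.* Apply (13) with a fixed $y\in(0,x)$ and $p=\lambda\pi([y,x))$. By (7), $\mathbb P(\tau<\infty,\ D_M<y)\le C\lambda\pi([0,y])+o(1)$, with $C$ independent of $y$. Then let $y\to0$.
- *$\lambda=\infty$ and $x>\gamma$.* The atoms of $\Pi_M$ are $o(1)$, and every neighborhood of $x$ has diverging mass below $x_M$. So, for each $p$, we can choose $y_M\to x$ in (13). Then let $p\to\infty$.
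- *$\lambda=\infty$ and $x<\gamma$.* Only $o(\Lambda)$ inputs are not dead at $\sigma$, so $\mathbb P(\tau<\infty)\to0$ by (7).

This proves the two convergence statements. It also shows that a surge belongs to $\mathcal A$ except with arbitrarily small probability, for a suitable $y_M$.

**Step 5: the state after the surge.** By Step 4 and a diagonal argument, we may assume that $\zeta=\infty$, $k\in\mathcal A$, $\tau\le t^k$, and that $L_M$ stays in a fixed compact subset of $(1,2)\cup(2,\infty)$. With (a), this gives $s_\tau=\Lambda/D_M+O(W)$. For $i\ne k$, (c), (E1) and (E2) give $\theta^i_\tau\le d^*s_\tau+o(1)$. Thus $\theta^k_\tau$ is the maximum, and
$$\ln u^i_\tau\le\theta^i_\tau-d^*s_\tau+(2-L_M)\Lambda+W.\tag{14}$$

If $L_M>2$, every $i\ne k$ is dead at $\tau$ by (14). Since $\Delta^k<\Gamma$ and $\tau\le\chi$, (P) gives the first item.

If $L_M<2$, define $x'_M$ by $x'_Ms_\tau=(2-L_M)\Lambda-W$. Then $x'_M=(2-L_M)D_M+o(1)\le x_M$, and (R1) holds with equality. Property (R2) follows from (a) and $\Delta^k<\Gamma$. Property (R4) holds outside an event of vanishing probability, by Markov's inequality.

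For (R3), it remains to consider the inputs with gap in $[x'_M,x_M)$.

- If $i$ is intact at $\tau$, (14) gives $\ln u^i_\tau\le(x'_M-\Delta^i)s_\tau+2W+o(1)$. So $i$ is dead unless $\Delta^i\le x'_M+3W/s_\tau$.
- If $t^i<\tau$, then $\Delta^i>\Delta^k$. So $i\in\mathcal A$, and $i$ is dead or late.
- If $i$ is not intact and $t^i\ge\tau$, then $\Delta^is_\tau=\Lambda+O(W)$ by (a).

By (2), Step 1 and Markov's inequality, the exceptions number $o(\Lambda)$ outside an event of vanishing probability. ∎

We can now prove the theorem. Let $f$ be bounded and continuous on $\mathbb R^2$, and set
$$F_M=f\Big(\inf_{m\ge H}Z_m,\ \sup_{m\ge H}Z_m\Big),\qquad\psi(x)=\mathbb E f(Z(x),Z(x)).$$
With $D=D(x)$, Definition 3.4 gives
$$\psi(x)=\mathbb E\Big[f(0,0)\mathbf 1_{D=0}+f(D,D)\mathbf 1_{D>0,\,\ell_1>2}+\psi\big((2-\ell_1)D\big)\mathbf 1_{D>0,\,\ell_1<2}\Big].\tag{15}$$
Let $\delta$ be the supremum, over all regular sequences, of $\limsup|\mathbb E[F_M\mid\text{history}]-\psi(x)|$, where $x$ is the front. It is finite.

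Fix a regular sequence. Consider the vector formed by $D_M$, $L_M$, $\mathbf 1_{\tau<\infty}$ and the indicator of the exceptional event of Proposition B.4. By Skorokhod's theorem, we may realize these vectors so that they converge almost surely, and then sample the histories given the vectors.

By Propositions B.3 and B.4, the contributions of $\{\tau=\infty\}$ and $\{\tau<\infty,\ L_M>2\}$ to the mean of $F_M$ converge to the first two terms of (15). On the remaining event, the histories at $\tau$ almost surely form, for large $M$, a regular sequence with front $(2-\ell_1)D$. Indeed this number is positive and almost surely differs from $\gamma$. The limiting probability of this event is at most $1/2$. Fatou's lemma therefore gives $\delta\le\delta/2$, so $\delta=0$.

Applied to the empty history, this shows that $(\inf_{m\ge H}Z_m,\ \sup_{m\ge H}Z_m)$ converges in law to $(Z,Z)$. Since $M\ge H$, Theorem 3.5 follows. ∎

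### B.5 Proofs of Corollaries 3.6 and 3.7

Let $\lambda<\infty$. The event $\{D_1>0,\ \ell_1>2\}$ implies $Z>0$ and has probability $(1-e^{-\lambda})/2$. The chain explores disjoint intervals in decreasing order, so it can be run on a single Poisson process whose points carry independent copies of $\ell_1$. Then $Z>0$ requires a point with a mark above $2$, and such a point exists with probability $1-e^{-\lambda/2}$.

Let $\lambda=\infty$. Then $Z/\Gamma$ equals $\prod_{n<T}(2-\ell_n)$ if this product exceeds $\gamma/\Gamma$, and equals $0$ otherwise. It is $1$ exactly when $T=1$, which has probability $1/2$. It lies in $(0,1)$ when $\ell_1<2-\gamma/\Gamma$ and $\ell_2>2$, which has positive probability. Hence $\mathbb P(Z=0)<1/2$. For $\gamma=0$, we use $\int_1^2(2-\ell)\ell^{-2}d\ell=1-\ln2$ to get
$$\mathbb E Z=\frac\Gamma2\sum_{n\ge0}(1-\ln2)^n=\frac{\Gamma}{2\ln2}.$$
This proves Corollary 3.6.

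In Corollary 3.7, $\Lambda\sim\beta\ln M$ and $a^i=d^i$. Assumptions 3.1 and 3.3 hold with $\gamma=0$, $\lambda=\infty$, and $\pi$ of density proportional to $d^*-x$ on $[0,\Gamma]$. The deficits are bounded and $H=o(M)$. Theorem 3.5 therefore gives $M^{-1}\,\mathbb E\sum_{m<M}Z_m\to\mathbb EZ=\Gamma/(2\ln 2)$. ∎
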